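# Fair k-center Clustering with Outliers: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A summary of a large dataset should respect the quotas of its demographic groups and should not be distorted by outliers. Amagata (2024) showed that both requirements can be met by an $O(nk)$ time randomized algorithm that turns a guess of the optimal radius into an almost 3-approximate clustering. We give a short, self-contained proof of this theorem. The algorithm is a single loop that keeps one center in each of a growing family of disjoint balls, and one counting argument shows that it can continue. The proof uses no maximum-flow algorithm and no dynamic cluster structure, and it holds for any number of groups. As a supplement, we show that the guess can be removed and the ratio made exactly 3.

## 1 Introduction

A common way to summarize a dataset is to choose $k$ centers so that every point is close to one of them. Such a summary may over-represent some demographic groups, and a few remote points may dictate its centers. Fair k-center clustering with outliers deals with the first issue by giving each group a quota, and with the second by allowing some points to be removed. Amagata (2024) obtained a linear time approximation algorithm for this problem. This paper asks how little is needed to prove that result.

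### 1.1 Preliminary

Let $P$ be a set of $n$ points with a metric $dist$, partitioned into nonempty groups $P_1,\dots,P_m$ with integer quotas $k_1,\dots,k_m\ge 0$. We write $B(p,r)=\{x\in P : dist(p,x)\le r\}$. Evaluating a distance and drawing a random index take constant time.

A set $S\subseteq P$ is *fair* if $|S\cap P_i|\le k_i$ for all $i$, and group $P_i$ *has room* if $|S\cap P_i|<k_i$. We assume that the instance is feasible, i.e., that a fair set of $k\ge1$ points exists.

**Definition 1** (Optimal radius). *Given $z<n$, let $r^*$ be the least radius for which some fair set $S^*$ of $k$ points has all but at most $z$ points of $P$ within distance $r^*$. Fix such an $S^*$. The points within distance $r^*$ of $S^*$ are inliers, and the others are outliers.*

**Definition 2** (Fair $(k,(1+\epsilon)z)$-center clustering). *Given $\epsilon>0$, a $\lambda$-approximation result is a fair set $S$ of exactly $k$ points such that at most $(1+\epsilon)z$ points are farther than $\lambda r^*$ from $S$. These are the removed points.*

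### 1.2 The Known Proof Maintains More Than It Needs

Amagata (2024) first solves the clustering problem without quotas and then repairs the solution. To prepare the repair, the algorithm tracks the nearest-center clusters and a cluster-group graph, whose edges are inserted and deleted with the help of hash tables. The repair runs Dinic's maximum-flow algorithm. The analysis consists of four lemmas, two propositions, and a packing fact, on top of the running time bound for Dinic's algorithm. It reaches $O(nk)$ time and $O(n)$ space by treating $m$ as a constant.

We keep the sampling rule of that algorithm but replace the clusters by balls of radius $r$ around the sampled points. A ball never changes, so there is nothing to update. The balls are disjoint, so they hold at most $n$ points in total, and we can afford to search all of them afresh in every round. The solution can therefore be kept fair throughout.

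Using balls also settles a delicate point. An edge of the cluster-group graph says only that a group occurs somewhere in a cluster, whereas the repair needs a point of that group within distance $r$ of the center. In a ball, every point qualifies.

### 1.3 Our Contribution

**Theoretical result.** We prove the following theorem with no restriction on $m$. As in Amagata (2024), a guess $r\in[r^*,\lambda r^*]$ is supplied and yields the ratio $3\lambda$. We write $\lambda=1+\gamma/3$.

**Theorem 1** (Amagata, 2024). *Let $\epsilon,\gamma>0$, and let a guess $r$ with $r^*\le r\le(1+\gamma/3)r^*$ be given. In $O(nk)$ time and $O(n)$ space, one can compute a fair set of exactly $k$ centers that, with probability at least*
$$\Big(1-\frac zn\Big)\Big(\frac{\epsilon}{1+\epsilon}\Big)^{k-1},$$
*is a $(3+\gamma)$-approximation result for fair $(k,(1+\epsilon)z)$-center clustering.*

The whole proof is in Sections 3.1 and 3.2. Its only algorithmic tool is breadth-first search.

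**Removing the guess.** The lemma behind this proof also gives the ratio 3 without any guess, with the same time, space, and success probability (Theorem 2). Theorem 1 does not depend on this supplement.

## 2 Related Work

**Fair k-center clustering without outliers.** Choosing well-separated points and opening a center near each goes back to Hochbaum and Shmoys (1986), and Chen et al. (2016) applied it to matroid constraints. Given a guess, Chiplunkar et al. (2020) select pivots, collect group representatives around them, and compute a maximum matching, in $O(nk+mk^2)$ time. Apart from Amagata (2024), theirs is the argument closest to ours.

Jones et al. (2020) obtain the ratio 3 in $O(nk)$ time without a guess, using two binary searches and Dinic's algorithm. The observation that disjoint balls give a graph with at most $n$ edges comes from this line of work (see also Jones et al., 2022). Gadekar et al. (2024) also match prefixes of a farthest-first sequence to groups, and keep the best solution. Thejaswi (2026) shows that a ratio below 3 is NP-hard to achieve, even for two groups.

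**Clustering with outliers.** Sampling among the uncovered points is the method of Bhaskara et al. (2019). Ding et al. (2019) sample among the $(1+\epsilon)z$ farthest points, and the probability calculation below is theirs, as adapted by Amagata (2024). Harris et al. (2017) achieve the ratio 3 under matroid constraints while removing only $z$ points, but they solve a linear program.

**Matching.** Lemma 1 is the classical augmenting-path step (Kuhn, 1955), justified by the count in Hall's condition (Hall, 1935). Appendix A uses bottleneck augmenting paths (Derigs and Zimmermann, 1978). We claim none of these ingredients as new. Our contribution is the reduced proof built from them, together with the guess-free algorithm and its time analysis.

## 3 Our Algorithm

A *transversal* of disjoint sets $B_1,\dots,B_j$ is a set $\{c_1,\dots,c_j\}$ with $c_a\in B_a$ for every $a$. In each round, Algorithm 1 draws a *pivot* $p_j$ from the set $U$ of points farther than $2r$ from all earlier pivots. The balls $B_j=B(p_j,r)$ are thus disjoint. The algorithm keeps a fair transversal $S$ of these balls.

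**Algorithm 1:** FAIR CENTERS FROM DISJOINT BALLS

```
Input: P, k, {k_1, ..., k_m}, z, ε, and a guess r ≥ r*
1: S ← ∅,  U ← P
2: for j = 1, ..., k do
3:     p_j ← a uniformly random point of U
4:     B_j ← B(p_j, r),  U ← U \ B(p_j, 2r)
5:     turn S into a fair transversal of B_1, ..., B_j     ▷ Lemma 1
6:     if line 5 failed or |U| ≤ (1+ε)z then break
7: scan P \ S, adding a point to S whenever |S| < k and its group has room
8: return S
```

### 3.1 Fairness Satisfaction and Time/Space Cost

**Lemma 1.** *Let $B_1,\dots,B_j\subseteq P$ be disjoint, where $j\le k$, and let $S=\{c_1,\dots,c_{j-1}\}$ be a fair transversal of $B_1,\dots,B_{j-1}$. In $O(n)$ time and space, we can either turn $S$ into a fair transversal of $B_1,\dots,B_j$ or report failure and leave $S$ unchanged. Failure does not occur if $S^*$ meets every $B_a$.*

*Proof.* For each point of $B_a\cap P_i$, draw an arrow $B_a\to P_i$. For each center $c_a\in P_i$, draw an arrow $P_i\to B_a$. By disjointness there are at most $2n$ arrows, on at most $2n$ nodes. Run breadth-first search from $B_j$, and report failure if it reaches no group with room.

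Otherwise, take a simple path to such a group. For each arrow $B_a\to P_i$ on the path, make the point that produced this arrow the new $c_a$. Every intermediate group gains one center and loses one. The last group gains one, for which it has room. The result is a fair transversal.

Now suppose that $S^*$ meets every $B_a$. Say that $q$ of these sets are reachable, including $B_j$, and let $G$ be the union of the reachable groups. All $q$ sets lie inside $G$. Every center in $G$ belongs to one of these sets, and $B_j$ has no center yet. Hence
$$|S\cap G|\le q-1<q\le|S^*\cap G|.$$
So some reachable group satisfies $|S\cap P_i|<|S^*\cap P_i|\le k_i$, and it has room. □

**Proposition 1.** *Algorithm 1 always returns a fair set of exactly $k$ centers, in $O(nk)$ time and $O(n)$ space.*

*Proof.* Lines 5 and 7 preserve fairness. If line 7 ended with $|S|<k$, then $S$ would have $\min(k_i,|P_i|)$ points in every group, so no fair set could be larger. This contradicts feasibility. Each round and line 7 take $O(n)$ time, and the disjoint balls occupy $O(n)$ space in total. □

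### 3.2 Approximation Bound and Success Probability

*Proof of Theorem 1.* The first pivot is an outlier with probability at most $z/n$. Each of the at most $k-1$ later pivots is drawn from more than $(1+\epsilon)z$ points, so, whatever happened before, it is an outlier with probability at most $1/(1+\epsilon)$. Thus all pivots are inliers with probability at least $(1-\frac zn)(\frac{\epsilon}{1+\epsilon})^{k-1}$.

Assume that they are. Since $r\ge r^*$, the set $S^*$ meets every ball, and line 5 never fails. Moreover, the loop ends with $|U|\le(1+\epsilon)z$. Indeed, if it runs for all $k$ rounds, the $k$ disjoint balls contain all $k$ points of $S^*$. Every inlier is then within $2r$ of a pivot, so $|U|\le z$.

Every point outside $U$ is within $2r$ of a pivot, and every pivot is within $r$ of $S$. Hence all but at most $(1+\epsilon)z$ points are within $3r\le(3+\gamma)r^*$ of $S$. Proposition 1 gives the remaining claims. □

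### 3.3 Discussion

**Justification.** One may ask whether a matching step such as Lemma 1 can be dropped as well. For unrestricted $m$, Theorem 1 itself contains bipartite matching, as the following variant of a construction of Kale (2018) shows.

Take a bipartite graph that has $k$ vertices on each side, $n>k$ edges, and a perfect matching. Let the points be its edges, grouped by right endpoint, with all quotas 1 and $z=0$. Put two distinct edges at distance 1 if they share their left endpoint, and at distance $4+\gamma$ otherwise. Then $r^*=1$, and the $(3+\gamma)$-approximation results are exactly the perfect matchings. With $\epsilon=k$, any algorithm satisfying Theorem 1 finds one in $O(nk)$ time with probability at least $1/e$.

**Guessing $r^*$.** Amagata (2024) obtains the guess offline by trying a geometric sequence of radii, at a cost that is not part of the $O(nk)$ bound. Instead, we can start from $r=0$ and raise $r$ only when the search of Lemma 1 is stuck. This gives the following result, which is proved in Appendix A.

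**Theorem 2.** *The conclusion of Theorem 1 holds without any guess of $r^*$ and with the ratio 3 in place of $3+\gamma$.*

For $z=0$, this algorithm always succeeds. It therefore also reproves the $O(nk)$ time 3-approximation of Jones et al. (2020), without binary search or maximum flow.

## 4 Conclusion

The linear time guarantee for fair k-center clustering with outliers follows from keeping a fair transversal of disjoint balls. As long as the pivots are inliers, the optimal solution meets every ball, and comparing it with the current solution shows that one search makes room for the next center. This argument works for any number of groups and also allows the guess of the radius to be removed.

## A MISSING PROOFS

### A.1 Proof of Theorem 2

Let $t=\lfloor(1+\epsilon)z\rfloor$. If $t\ge n$, any fair set of $k$ points suffices, so assume $t<n$.

**Algorithm.** Start with $r=0$, $S=\varnothing$, and $T_0=P$. Round $j=1,\dots,k$ has two steps.

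1. Draw $p_j$ uniformly from $T_{j-1}$. Let $D(x)=\min_{a\le j}dist(x,p_a)$, and let $V_a$ be the set of points whose nearest pivot is $p_a$, with ties going to the earliest pivot. Let $T_j$ consist of $t+1$ points with the largest values of $D$, and let $\rho_j$ be the least of these values.
2. If $c_a\notin V_a$ for some $a<j$, leave the loop. Otherwise, raise $r$ as little as possible, perhaps not at all, so that Lemma 1 succeeds on the sets $B_a=\{x\in V_a: D(x)\le r\}$, $a\le j$. If no value of $r$ works, leave the loop. Otherwise, update $S$ and let $r_j$ be the current value of $r$.

We always have $dist(c_a,p_a)\le r$, so $c_a\in V_a$ implies $c_a\in B_a$, as Lemma 1 requires. Round 1 is always completed, because $V_1=P$ in that round.

Output the set $S$ of the completed round that minimizes $\rho_j+r_j$, filled up to $k$ centers as in line 7 of Algorithm 1. After round $j$, at most $t$ points have $D(x)>\rho_j$, and all others are within $\rho_j+r_j$ of $S$. It thus suffices to find a completed round with $\rho_j+r_j\le3r^*$.

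**Approximation bound and success probability.** Step 1 does not depend on step 2, so for the analysis we let it run for all $k$ rounds. Since $|T_j|>(1+\epsilon)z$, all $k$ pivots are inliers with at least the probability stated in Theorem 1. Assume that they are.

Some $h\le k$ has $\rho_h\le2r^*$. Otherwise, the pivots and an inlier from $T_k$ would be $k+1$ inliers pairwise more than $2r^*$ apart, although two of them are within $r^*$ of the same point of $S^*$. Take the least such $h$. Then $p_1,\dots,p_h$ are pairwise more than $2r^*$ apart, so in each round $j\le h$,
$$B(p_a,r^*)\subseteq V_a\qquad\text{for all } a\le j.$$

Suppose that such a round starts with $r\le r^*$. The inclusion shows that each $c_a$ is still in $V_a$. It also shows that $S^*$ meets every $B_a$ when the radius is $r^*$. By Lemma 1, the round is completed with $r_j\le r^*$. By induction, round $h$ is completed, and $\rho_h+r_h\le3r^*$.

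**Time and space.** Step 1 takes $O(n)$ time: compare each point with the new pivot, and then use the fact that an element of any given rank among $n$ numbers can be found in $O(n)$ time (Blum et al., 1973).

For step 2, run the search of Lemma 1 backward along the arrows, from the groups with room toward $B_j$. For each unreached set $B_a$, keep a candidate $x_a$, namely a point of least $D$ among the points of $V_a$ in reached groups, if there is one. When a group is first reached, scan its points to update the candidates. As soon as $D(x_a)\le r$, the set $B_a$ is reached through $x_a$, and for $a<j$ so is the group of $c_a$.

If the search stalls before reaching $B_j$, raise $r$ to the least $D(x_a)$ over the unreached sets and resume. A smaller increase would reach nothing new, and if there is no candidate, no value of $r$ works. Once $B_j$ is reached, the search tree provides the simple path used in Lemma 1.

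Each group is scanned at most once per round, so a round costs $O(n)$, plus $O(k)$ for each raise. Every raise adds a point to the set $\{x: D(x)\le r\}$. This set never loses a point, even between rounds, because $D$ never increases and $r$ never decreases. There are therefore at most $n$ raises in the entire run, and the total time is $O(nk)$. Only the current arrays and the best solution so far are stored, which takes $O(n)$ space. □
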